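# Simple Proofs for Tests Against Tree Ordered Alternatives in One-way ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halder, Mondal and Kumar proved that an alternating algorithm converges to the maximum likelihood estimator of tree ordered normal means and unknown variances, provided the sample variances are large enough. In this paper, a short proof of their theorem is given using only one-variable calculus. Each iterate is determined by its control mean, and these control means form a monotone sequence. The argument also gives existence and uniqueness of the estimator, and it works under a weaker condition. Self-contained proofs of their two theorems on the accuracy of the parametric bootstrap are also given, with no restriction on the ratios of the sample sizes.

**Keywords:** Heteroscedasticity, Likelihood ratio test, Monotone iteration, Parametric bootstrap, Tree order

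## 1 Introduction

When several treatments are compared with a placebo, it is often known beforehand that none of them is worse than the placebo. The question is then whether any of them is better. With $\mu_0$ denoting the control mean and $\mu_1,\ldots,\mu_k$ the treatment means, the hypotheses are

$$H_0:\mu_0=\cdots=\mu_k\quad\text{and}\quad H_1:\mu_0\le\mu_i\ \text{ for all } i,\ \text{ strictly for some } i. \tag{1.1}$$

The observations are independent and follow the model

$$X_{ij}\sim N(\mu_i,\sigma_i^2),\qquad j=1,\ldots,n_i;\quad i=0,\ldots,k. \tag{1.2}$$

Here $k\ge1$ is fixed, $n_i\ge2$, and the variances $\sigma_i^2>0$ are unknown.

Bartholomew (1961) studied the likelihood ratio test (LRT) for known variances and obtained a mixture of chi-square laws as its null distribution. In that case, the maximum likelihood estimator (MLE) of the means is an isotonic regression and satisfies $\hat\mu_i=\max(\hat\mu_0,\bar x_i)$ for $i\ge1$. One may see Barlow et al. (1972) and Bandyopadhyay and Chaudhuri (2012) for this classical formula.

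Shi and Jiang (1998) considered ordered means with unknown variances. They proposed updating the means and the variances in turn, and gave a condition for uniqueness of the MLE (Condition 1 below). Shi et al. (2008) developed a general alternating method whose convergence does not need such a condition. Both works are described here following the review in Vittorietti et al. (2021), who also proposed bootstrap LRTs for the simple order.

Halder et al. (2025) treated problem (1.1) under model (1.2). The computation of their LRT rests on their Theorem 1, which says that the alternating algorithm converges to the MLE under Condition 1. Their proof extracts a convergent subsequence and uses Lemma A.1 of Shi and Jiang (1998) to show that successive differences vanish. It then passes to the limit in the projection characterization of isotonic regression. Existence and uniqueness of the MLE are referred to arguments of Shi and Jiang. They also state two bootstrap theorems. For the one on the LRT they refer to the steps in Mondal et al. (2023), and they prove the other when the sample proportions converge.

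In this paper, we take the convergence theorem as the main result and prove it without any of these ingredients. The key observation is the following. Raising the fitted control mean towards $\bar x_0$ increases the weight of the control and cannot increase the weight of a treatment. Both changes push the next fitted control mean upward. The fitted control means are therefore monotone, and their limit solves a scalar likelihood equation.

The profile likelihood and the form of the tree isotonic regression are taken from the works above. So is the concavity calculation behind uniqueness; compare Theorem 3.1 of Vittorietti et al. (2021). To our knowledge, the monotonicity of the iterates has not been used for this problem before. We prove the two bootstrap theorems as well, so that all three theorems of Halder et al. (2025) are covered at full strength.

Sect. 2 reduces the estimation problem to one variable, states the convergence theorem and validates the bootstrap LRT. Sect. 3 treats the Max-D and Min-D tests, and Sect. 4 concludes. The convergence theorem is proved in the Appendix, which can be read directly after its statement.

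## 2 Likelihood Ratio Test

Let $\bar x_i$ be the sample means and $s_i^2=n_i^{-1}\sum_j(x_{ij}-\bar x_i)^2$. We assume that every $s_i>0$. This holds almost surely and is also implied by Condition 1. Put

$$a=\min_{0\le i\le k}\bar x_i,\qquad b=\max_{0\le i\le k}\bar x_i,\qquad I=\{\boldsymbol\mu:\mu_0\le\mu_i,\ i=1,\ldots,k\}.$$

For fixed $\boldsymbol\mu$, the likelihood has its unique maximum at $\sigma_i^2=s_i^2+(\mu_i-\bar x_i)^2$, and the maximum is proportional to $\exp\{-\Phi(\boldsymbol\mu)/2\}$. For fixed variances, it is proportional to $\exp\{-\Psi_{\mathbf w}(\boldsymbol\mu)/2\}$ with $w_i=n_i/\sigma_i^2$. Here

$$\Phi(\boldsymbol\mu)=\sum_{i=0}^k n_i\ln\Big(1+\frac{(\mu_i-\bar x_i)^2}{s_i^2}\Big),\qquad \Psi_{\mathbf w}(\boldsymbol\mu)=\sum_{i=0}^k w_i(\mu_i-\bar x_i)^2. \tag{2.1}$$

Thus the tree ordered MLEs of $\boldsymbol\mu$ are the minimizers of $\Phi$ on $I$. The isotonic regression with positive weights $\mathbf w$ is, by definition, the minimizer of $\Psi_{\mathbf w}$ on $I$.

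For $t\in\mathbb R$, define

$$e_0(t)=t-\bar x_0,\qquad e_i(t)=\max(t-\bar x_i,0)\quad(i\ge1),$$

$$\boldsymbol\nu(t)=\bar{\mathbf x}+\mathbf e(t)=\big(t,\max(t,\bar x_1),\ldots,\max(t,\bar x_k)\big).$$

**Lemma 1.** *Both $\Psi_{\mathbf w}$ and $\Phi$ attain their minima on $I$. Every minimizer has the form $\boldsymbol\nu(t)$ with $t\in J:=[a,\bar x_0]$ and*

$$\sum_{i=0}^k w_i\,e_i(t)=0, \tag{2.2}$$

*where in the case of $\Phi$ the weights are $w_i=n_i/(s_i^2+e_i(t)^2)$.*

*Proof.* Both functions are continuous and strictly increasing in each $|\mu_i-\bar x_i|$. Given $\mu_0=t$, the unique best choice of $\mu_i\ge t$ is therefore $\max(t,\bar x_i)$, so only the points $\boldsymbol\nu(t)$ matter. Along this curve, both functions strictly decrease for $t\le a$ and strictly increase for $t\ge\bar x_0$. Hence the minimum over $t\in\mathbb R$ is attained, and only in $J$. Each $e_i^2$ is differentiable on $\mathbb R$ with derivative $2e_i$, so setting the derivative in $t$ to zero gives (2.2). ∎

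The scheme and the condition used by Halder et al. (2025) are as follows. Their stopping rule is omitted, since the theorem concerns the infinite sequence.

**Algorithm 1.**

*Step 1.* Start from $\boldsymbol\mu^{(0)}=\bar{\mathbf x}$ and $\sigma_i^{2(0)}=s_i^2$. Carry out Steps 2 and 3 for $m=1,2,\ldots$.

*Step 2.* Let $\boldsymbol\mu^{(m)}$ minimize $\Psi_{\mathbf w}$ on $I$, with $w_i=n_i/\sigma_i^{2(m-1)}$.

*Step 3.* Set $\sigma_i^{2(m)}=s_i^2+(\mu_i^{(m)}-\bar x_i)^2$.

**Condition 1:** $s_i^2>\max\{(\bar x_i-a)^2,(\bar x_i-b)^2\}$ for $i=0,\ldots,k$.

Since $\bar x_0\le b$, this implies the next condition, which says exactly that $|e_i(t)|\le s_i$ for all $i$ and all $t\in J$.

**Condition 2:** $s_0\ge\bar x_0-a$, and $s_i\ge\bar x_0-\bar x_i$ for $i=1,\ldots,k$.

The main theorem can now be stated. Its proof, in the Appendix, uses only Lemma 1.

**Theorem 1.** *The sequence $(\mu_0^{(m)})_{m\ge1}$ is monotone, and the iterates $(\boldsymbol\mu^{(m)},\boldsymbol\sigma^{2(m)})$ converge. Under Condition 2, and hence under Condition 1, the tree ordered MLE of $(\boldsymbol\mu,\boldsymbol\sigma^2)$ is unique and equals their limit.*

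**Remark 1.** Some condition is needed to identify the limit. Take $n_0=n_1$, $s_0=s_1=1$, $\bar x_0=2$, $\bar x_1=-2$, and $\bar x_i\ge2$ for $i\ge2$. Then $\boldsymbol\mu^{(m)}=\boldsymbol\nu(0)$ for all $m\ge1$, but $\Phi(\boldsymbol\nu(0))=n_0\ln25$ exceeds $\Phi(\boldsymbol\nu(2))=n_0\ln17$.

**Remark 2.** As $\min_i n_i\to\infty$, Condition 2 holds with probability tending to one at every tree ordered parameter, because $\bar X_0-a\xrightarrow{P}0$. In contrast, the probability of Condition 1 tends to zero whenever $\mu_i-\mu_0>\sigma_0$ for some $i$.

We turn to the test. For $A\subseteq\{1,\ldots,k\}$, let $V_A=\{\boldsymbol\mu:\mu_i=\mu_0\text{ for all }i\notin A\}$. This is a subspace of dimension $|A|+1$, and $V_\emptyset$ consists of the constant vectors. The likelihood ratio $\lambda$ satisfies

$$W:=-2\ln\lambda=\min_{V_\emptyset}\Phi-\min_I\Phi. \tag{2.3}$$

Its bootstrap version $\lambda^*$ is computed from independent $X_{ij}^*\sim N(0,S_i^2)$, where $S_i^2=n_is_i^2/(n_i-1)$. Write $F_{\lambda^*|\mathbf X}$ for the distribution function of $\lambda^*$ given the data, and $F_{\lambda|H_0}$ for that of $\lambda$ under $H_0$.

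**Theorem 2.** *If $\min_i n_i\to\infty$, then*

$$\sup_{x\in\mathbb R}\big|F_{\lambda^*|\mathbf X}(x)-F_{\lambda|H_0}(x)\big|\xrightarrow{P}0.$$

*Proof.* We compare both laws with that of the statistic for known variances. That statistic has an atom at zero, which needs a separate step.

*(i) Reduction.* Let $F_{\mathbf n,\boldsymbol\tau}$ be the distribution function of $\lambda$ when $X_{ij}\sim N(0,\tau_i^2)$. The bootstrap distribution is $F_{\mathbf n,\mathbf S}$ and, by location invariance, the null distribution is $F_{\mathbf n,\boldsymbol\sigma}$. Also $\mathbf S\xrightarrow{P}\boldsymbol\sigma$, whatever the true means are. It therefore suffices to find functions $K_{\mathbf n}$, free of $\boldsymbol\tau$, such that $\sup|F_{\mathbf n,\boldsymbol\tau}-K_{\mathbf n}|\to0$ along every nonrandom sequence with $\min_i n_i\to\infty$ and $\boldsymbol\tau\to\boldsymbol\sigma$.

Fix such a sequence. The vector $(\sqrt{n_i}\,\bar X_i)_i$ is independent of the sample variances. Its law $\prod_i N(0,\tau_i^2)$ tends to $\prod_i N(0,\sigma_i^2)$ in total variation, since the densities converge (Scheffé's lemma). Halder et al. (2025) make a similar comparison using the Kullback–Leibler divergence. At the cost of an $o(1)$ error uniform over all events, we may thus assume that

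$$\bar X_i\sim N(0,1/w_i)\ \text{independently},\qquad w_i=n_i/\sigma_i^2,\qquad s_i^2\xrightarrow{P}\sigma_i^2. \tag{2.4}$$

With these weights, put $Q=\min_{V_\emptyset}\Psi_{\mathbf w}-\min_I\Psi_{\mathbf w}$. Its law is free of $\boldsymbol\tau$.

*(ii) $W-Q\xrightarrow{P}0$.* All four minima in $W$ and $Q$ are attained in the cube $[a,b]^{k+1}$, and $b-a\xrightarrow{P}0$. The inequalities $z/(1+z)\le\ln(1+z)\le z$ give $|\Phi-\Psi_{\mathbf w}|\le\eta\,\Psi_{\mathbf w}$ on this cube, where $\eta\xrightarrow{P}0$. Both minima of $\Psi_{\mathbf w}$ are at most $\Psi_{\mathbf w}(\mathbf 0)\sim\chi^2_{k+1}$. Hence $|W-Q|\le2\eta\,\Psi_{\mathbf w}(\mathbf 0)\xrightarrow{P}0$.

*(iii) The positive values of $Q$ do not concentrate.* For each fixed nonempty $A$, the difference of residual sums of squares

$$Q_A=\min_{V_\emptyset}\Psi_{\mathbf w}-\min_{V_A}\Psi_{\mathbf w}$$

has the $\chi^2_{|A|}$ law, while $Q_\emptyset=0$. Let $\boldsymbol\nu(t)$ minimize $\Psi_{\mathbf w}$ on $I$, and take $A=\{i\ge1:\bar X_i>t\}$. By (2.2), $t$ is the weighted mean of the $\bar X_i$ with $i\in\{0,\ldots,k\}\setminus A$. So $\boldsymbol\nu(t)$ also minimizes $\Psi_{\mathbf w}$ on $V_A$, and $Q=Q_A$. This is the decomposition behind Bartholomew's mixture. A union bound gives, for every $y$,

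$$P(Q>0,\ |Q-y|\le\varepsilon)\le\omega(\varepsilon):=\sum_{A\ne\emptyset}\sup_z P\big(|\chi^2_{|A|}-z|\le\varepsilon\big).$$

The function $\omega$ does not depend on $\mathbf n$, and $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

*(iv) $P(Q=0<W)\to0$.* Let $\boldsymbol\nu(\hat t)$ be the minimizer of $\Phi$ on $I$ with the least $\hat t$, and put $\hat w_j=n_j/(s_j^2+e_j(\hat t)^2)$. Since $|e_j(\hat t)|\le b-a$, we have $\hat w_j/w_j\xrightarrow{P}1$. For $i\ge1$, define

$$L_i=\sum_{j=0}^k w_j(\bar X_i-\bar X_j),\qquad \hat L_i=\sum_{j=0}^k\hat w_j(\bar X_i-\bar X_j).$$

Suppose that $Q=0<W$, and let $\bar X_i$ be the largest treatment mean.

- As $Q=0$, the constant vector at the weighted grand mean minimizes $\Psi_{\mathbf w}$ on $I$. By Lemma 1, this mean is at least $\bar X_i$. Thus $L_i\le0$.
- As $W>0$, the vector $\boldsymbol\nu(\hat t)$ is not constant, so $\hat t<\bar X_i$. Then $e_j(\hat t)\le\bar X_i-\bar X_j$ for all $j$, strictly for $j=0$. Thus $\hat L_i>0$ by (2.2).

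It follows that $|L_i|<|\hat L_i-L_i|$ for some $i\ge1$.

Now fix any $i\ge1$. The summands of $L_i$ are centred and have nonnegative covariances, so each has variance at most $v_i^2:=\operatorname{Var}L_i>0$. Therefore $(\hat L_i-L_i)/v_i\xrightarrow{P}0$, whereas $L_i/v_i\sim N(0,1)$. Hence $P(|L_i|<|\hat L_i-L_i|)\to0$, and summing over $i$ proves the claim.

*(v) Conclusion.* If exactly one of the events $W\ge y$ and $Q\ge y$ occurs, then $W\ne Q$ and $y$ lies between them. Since $W,Q\ge0$, part (iii) gives

$$\sup_y|P(W\ge y)-P(Q\ge y)|\le P(|W-Q|>\varepsilon)+P(Q=0<W)+\omega(\varepsilon).$$

Apply (ii) and (iv), and then let $\varepsilon\downarrow0$. As $\lambda=e^{-W/2}$, the distribution function of $e^{-Q/2}$ serves as $K_{\mathbf n}$. ∎

## 3 Max-D and Min-D Tests

The other two tests of Halder et al. (2025) use the largest and the smallest coordinate of $\mathbf D=(D_1,\ldots,D_k)$, where

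$$D_i=\frac{\bar X_i-\bar X_0}{\sqrt{S_i^2/n_i+S_0^2/n_0}}. \tag{3.1}$$

Let $\mathbf D^*$ be the same vector computed from the bootstrap sample.

### 3.1 Asymptotic Accuracy

Halder et al. (2025) proved the following result under the additional assumption that the proportions $n_i/\sum_j n_j$ converge.

**Theorem 3.** *If $\min_i n_i\to\infty$, then*

$$\sup_{\mathbf t\in\mathbb R^k}\big|F_{\mathbf D^*|\mathbf X}(\mathbf t)-F_{\mathbf D|H_0}(\mathbf t)\big|\xrightarrow{P}0.$$

*Proof.* The vector $\mathbf D$ is a location invariant function of the sample means and variances. So part (i) of the previous proof applies, and we may assume (2.4). Put

$$U_i=\frac{\bar X_i-\bar X_0}{\sqrt{1/w_i+1/w_0}}\sim N(0,1).$$

The ratio of the squared denominators of $D_i$ and $U_i$ is a convex combination of $S_i^2/\sigma_i^2$ and $S_0^2/\sigma_0^2$. Hence $D_i-U_i\xrightarrow{P}0$. Since $P(|U_i-t_i|\le\varepsilon)\le\varepsilon$,

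$$\sup_{\mathbf t}|P(\mathbf D\le\mathbf t)-P(\mathbf U\le\mathbf t)|\le P\big(\max_i|D_i-U_i|>\varepsilon\big)+k\varepsilon.$$

Thus the distribution function of $\mathbf U$, which is free of $\boldsymbol\tau$, serves as $K_{\mathbf n}$. ∎

## 4 Concluding Remarks

Under the tree order, the alternating algorithm in $2k+2$ variables is a monotone recursion for one number. This gives convergence without subsequences, estimates of successive differences or the theory of projections on cones. A condition on the sample variances is used only to make the root of the scalar likelihood equation unique. The monotonicity depends on the tree structure, since it needs the control residual and the treatment residuals to have opposite signs. No claim is made for other partial orders.

## Appendix A

**Proof of Theorem 1.** For $t,u\in J=[a,\bar x_0]$, put

$$G(t,u)=\sum_{i=0}^k\frac{n_i\,e_i(t)}{s_i^2+e_i(u)^2}.$$

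By Lemma 1, for every $m\ge1$ we have $\boldsymbol\mu^{(m)}=\boldsymbol\nu(t_m)$ with $t_m\in J$, and

$$G(t_{m+1},t_m)=0. \tag{A1}$$

The function $G$ is continuous and strictly increasing in $t$. It is also nonincreasing in $u$, term by term. For $i\ge1$, the numerator is nonnegative and the denominator is nondecreasing. For $i=0$, the numerator is nonpositive and the denominator is decreasing on $J$.

If $t_m\le t_{m+1}$, it follows that

$$G(t_{m+1},t_{m+1})\le G(t_{m+1},t_m)=0=G(t_{m+2},t_{m+1}),$$

and so $t_{m+1}\le t_{m+2}$. The same holds with all inequalities reversed. Hence $(t_m)$ is monotone and has a limit $t_*\in J$. The means converge to $\boldsymbol\nu(t_*)$, the variances converge to $s_i^2+e_i(t_*)^2$, and (A1) gives $G(t_*,t_*)=0$.

Now assume Condition 2, so that $|e_i(t)|\le s_i$ on $J$. The function $z/(s^2+z^2)$ has derivative $(s^2-z^2)/(s^2+z^2)^2$ and is therefore strictly increasing on $[-s,s]$. So every term of $G(t,t)$ is nondecreasing on $J$, and the term $i=0$ is strictly increasing. Thus $t_*$ is the only zero of $G(t,t)$ in $J$.

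By Lemma 1, an MLE exists, and every MLE has mean vector $\boldsymbol\nu(t)$ with $t\in J$ and $G(t,t)=0$. Its means are therefore $\boldsymbol\nu(t_*)$ and its variances are $s_i^2+e_i(t_*)^2$. These are the limits found above. ∎
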